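# The Communication Advantage of a Model Selector in Cross-silo Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-silo federated learning (FL) aims to match centralized training without pooling data. For $b$-bit binary classifiers on $d$-bit inputs, with $b\ge d$, pooling a training set costs $O(bd)$ bits at fixed accuracy. The FedSM framework suggests that a selector trained to recognize the source of an input can help. We prove this in an information-theoretic setting with shared randomness and unrestricted computation.

For every such model class, every fixed number $K$ of clients, fixed accuracy, and arbitrary client distributions, the server can learn a selector with $O(bd^{2/3})$ bits. Post-processing it approximately reproduces the confusion matrices of any model in the class, at all clients simultaneously. In contrast, for every fixed even $K$, ensembles that are bounded-degree polynomials of model outputs need $\tilde\Omega(bd^{K/(K+2)})$ bits in the worst case under squared loss, even with unlimited data. This gives a polynomial separation with six clients. We also show that our protocol's worst-case tradeoff between samples and communication is optimal up to logarithms, for sample sizes of order $b$ to $bd^{1/3}$.

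## 1. Introduction

Hospitals see different patients, use different scanners and label differently. A model trained at one of them may therefore fail at the others. Centralized training avoids this problem by **pooling data**. If a model has $b$ bits and an input has $d$ bits, then $O(b)$ examples, or $O(bd)$ bits, suffice at fixed accuracy.

FL should reach the same accuracy with less **communication**. To our knowledge, however, published protocols for arbitrary model classes and arbitrary heterogeneity still use order $bd$ bits in the worst case [2–5]. They improve the dependence on the accuracy, but exchange about as many examples as a small training set contains.

Xu et al. [1] proposed to change what is learned. Their "super model" combines personalized models with a **model selector** whose training label is the client's identity. It matched centralized training on six-client segmentation tasks. Their theory concerns the optimization of the personalized models and leaves two questions open. Can a selector match centralized training for every architecture, more cheaply than pooling? Could a simpler combination of models do equally well?

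Our contributions, for fixed $K$ and fixed accuracy, are as follows.

- We give a protocol that matches centralized training at every client with $O(bd^{2/3})$ bits (Theorem 1). It needs no convexity, similarity or realizability assumption.
- Under squared loss, we prove a worst-case lower bound of $\tilde\Omega(bd^{K/(K+2)})$ for bounded-degree ensembles and even $K$ (Theorem 2). The exponent is $3/4$ for six clients and tends to that of pooling.
- We show that any predictor learned from $n\ge b$ samples per client needs $\tilde\Omega(b^2d/n)$ bits in the worst case (Theorem 3). Our protocol matches this up to $n$ of order $bd^{1/3}$.

The protocol takes exponential time and carries no formal privacy guarantee. We do not determine the optimal exponent for unrestricted predictors with unlimited data.

## 2. Related Works

**Distributed Learning.** Distributed boosting learns a class by exchanging a number of examples proportional to its VC dimension [2, 3], with extensions to noisy labels [4]. Kane et al. [5] prove lower bounds in units of examples. Balcan et al. [2] showed that predicting outside the class reduces the cost of learning parities for two parties. They noted that their construction does not cover a server or more parties.

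**Selectors.** Domain classifiers are used to combine source predictors in multiple-source adaptation [6]. Recent FL work studies routing under mixture models [7, 8]. We assume no model for the client distributions.

**Calibration.** A predictor that passes suitable correlation tests can be post-processed to compete with a class under many objectives [9–12]. We use this known principle. Our contribution is to enforce the tests across clients with little communication.

**Synthetic Data.** We build on maximum-entropy approximations of a distribution [13–15], sampling at the cost of relative entropy [16], and information-theoretic generalization bounds [17].

**Lower Bounds.** Lemmas 4 and 5 below are standard information-complexity tools [18]. Theorem 3 adapts the gap-$\ell_\infty$ argument of [18], in the spirit of [19]. Theorem 2 needs a new induction over coalitions of clients. Its multiscale instance was suggested by the Kalton–Peck construction [20].

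## 3. Methodology

Client $k\in[K]$ holds $n$ independent samples from an arbitrary distribution $\mathcal D_k$ on $\mathcal X\times\{\pm1\}$. For segmentation, an input is an image together with a pixel position.

**Assumption 1 (Finite Precision).** The input space is $\mathcal X=\{0,1\}^d$. The known class $\mathcal H$ contains at most $2^b$ maps $\mathcal X\to\{\pm1\}$, where $b\ge d$.

**Assumption 2 (Protocols).** The clients and server share random coins. They communicate through the server in any number of rounds, with unrestricted computation. The cost is the worst-case total number of bits. The server outputs the predictor.

**Motivation.** We split the problem into comparisons between two parties. In each comparison, either locally sampled models tell the parties apart, which improves the selector, or the parties have similar synthetic distributions, which makes synthetic samples cheap to transmit.

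### 3.1 New Framework: Balanced Selectors

A *group* is a pair $c=(k,y)$, owned by client $k$. For $f:\mathcal X\to[-1,1]$, define

$$P_c(f)=\mathbb E_{(x,y')\sim\mathcal D_k}[\mathbf 1(y'=y)f(x)],\qquad P(f)=(P_c(f))_c .$$

Read $f$ as a classifier that predicts $+1$ with probability $(1+f)/2$. Then $P(f)$ and the class frequencies $P(1)$ determine every client's confusion matrix.

Each client splits its sample into two halves, one for each of its groups. Let $\hat P_c$ be the empirical version of $P_c$ on the half assigned to $c$.

A *selector* $s$ maps each input to a distribution on the $2K$ groups. Its marginal on $k$ selects a client, and its conditional distribution on $y$ is that client's personalized prediction. Define the *imbalance*

$$\Delta_{cc'}(u)=\hat P_c(s_{c'}u)-\hat P_{c'}(s_cu). \tag{1}$$

This is a detailed-balance condition as in Barker's rule [21], and it involves only two groups' data. For $u:\mathcal X\to[-1,1]$ and $|\eta|\le1/2$, we update

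$$(s_c,s_{c'})\leftarrow\big(s_c+\eta s_cs_{c'}u,\;\; s_{c'}-\eta s_cs_{c'}u\big). \tag{2}$$

For a target accuracy $\varepsilon$, put $\xi=1/\lceil24K/\varepsilon\rceil$. Let $\Psi$ consist of the decision rules

$$\psi_\lambda(v)=\operatorname{clip}_{[-1,1]}(\langle\lambda,v\rangle/\xi),\qquad \lambda\in(\xi\mathbb Z\cap[-1,1])^{2K}.$$

The current list of *tests* $\mathcal G$ consists of $\pm\mathcal H$ and the functions $\psi\circ s$ for $\psi\in\Psi$. It is closed under negation, and its length does not depend on $s$.

### 3.2 New Local Training: A Regularized Game

Let $\mathcal Z=\mathcal X\times\{\pm1\}$, and let $A$ be the matrix $A_{g,(x,\sigma)}=\sigma g(x)$. For a pair $(c,c')$, the two owners know, respectively,

$$a(g)=\hat P_c(s_{c'}g),\qquad a'(g)=\hat P_{c'}(s_cg).$$

The first owner computes the saddle point $(\pi,\rho)$ of

$$\max_{\pi}\min_{\rho}\;\langle\pi,a-A\rho\rangle+H(\pi)/\beta-H(\rho)/\Lambda . \tag{3}$$

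Here $\pi$ is a distribution on tests, $\rho$ is a distribution on $\mathcal Z$, and $H$ is entropy. We set $\beta=12\ln|\mathcal G|/\xi$ and $\Lambda=12\ln|\mathcal Z|/\xi$. The second owner obtains $(\pi',\rho')$ from $a'$ in the same way.

We use the following result to transmit samples.

**Fact (Braverman and Rao [16, Theorem 2.1]).** Suppose a sender knows a distribution $\mu$ and a receiver knows $\mu'$ on the same finite set. With shared coins and $O(\mathrm{KL}(\mu\|\mu')+1)$ expected bits, the sender can draw a sample from $\mu$ that the receiver recovers with probability at least $3/4$.

### 3.3 All Together

Given a parameter $T$, set

$$B=16K\ln(2K)+1,\quad R=\lceil12800K^2TB/\xi^2\rceil,\quad q=\lceil288\ln(8|\mathcal G|)/\xi^2\rceil .$$

**Algorithm 1: Balanced selector training.**

1. Initialize $s$ to the uniform distribution.
2. For $t=1,\dots,R$:
   - Choose a uniform ordered pair $c\ne c'$. Both owners solve (3).
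   - With probability $1-1/T$, take a *model step*. The owners announce $g\sim\pi$ and $g'\sim\pi'$. Set $u=(g-g')/2$.
   - Otherwise take a *search step*. Apply the Fact to $\rho^{\otimes q}$ and $\rho'^{\otimes q}$. The receiver computes the average $\tilde a(g)$ of $\sigma g(x)$ over the received points. It announces the test $u$ maximizing $\tilde a(u)-a'(u)$.
   - The owners announce $a(u)$ and $a'(u)$, rounded to the nearest multiples of $1/R$. Everyone applies (2), with $\eta$ equal to one quarter of their difference.
3. Output the selector $s$ held at the start of a uniformly random step.
4. Each group resamples $O(\ln(K|\Psi|)/\xi^2)$ of its examples. It uploads their labels and the vectors $s(x)$, rounded to $\ell_1$ error $\xi^2$.

The protocol aborts if it exceeds the budget below.

**Theorem 1.** *Under Assumptions 1 and 2, there is $Q=\mathrm{poly}(K/\varepsilon)$ with the following property. For $2\le T\le d$ and $n\ge Qb\sqrt T$, Algorithm 1 costs at most*

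$$Qb\,\big(T+d/\sqrt T\big)$$

*bits. For all client distributions, with probability at least $0.99$:*

*(i) for every $h\in\pm\mathcal H$, some $\psi\in\operatorname{conv}\Psi$ satisfies $\|P(\psi\circ s)-P(h)\|_\infty\le\varepsilon$;*

*(ii) the server knows $P(\psi\circ s)$ to $\ell_\infty$ error $\varepsilon$ for every $\psi\in\operatorname{conv}\Psi$.*

**Remark 1.1.** For fixed $K$ and $\varepsilon$, taking $T=d^{2/3}$ gives $O(bd^{2/3})$ bits and $O(bd^{1/3})$ samples. Inference does not use the client's identity.

**Remark 1.2.** The objective can be chosen after training. Since $1\in\Psi$, the server can optimize any score that is $1$-Lipschitz in $(P(1),P(f))$ under $\ell_\infty$, losing at most $3\varepsilon$ against the best model in $\mathcal H$. After rescaling, this covers accuracy on any mixture of clients and worst-client accuracy. It also covers each client's pixel-aggregated Dice score when foreground frequencies are bounded below. Per-image Dice is not covered.

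**Remark 1.3.** Define the squared loss and its centralized benchmark by

$$\mathcal L(f)=\frac1K\sum_k\mathbb E_{\mathcal D_k}(y-f(x))^2,\qquad \mathrm{OPT}=\min_{h\in\mathcal H,\,w\in\mathbb R}\mathcal L(wh).$$

Let $\operatorname{cor}(f)=K^{-1}\sum_{k,y}yP_{k,y}(f)$. Then $\mathrm{OPT}=1-\max_h\operatorname{cor}(h)^2$. The server can choose $f=\psi\circ s$ with correlation at least $\max_h|\operatorname{cor}(h)|-6\varepsilon$, and $w$ within $2\varepsilon$ of $\operatorname{cor}(f)$. Thus

$$\mathcal L(wf)\le1-\operatorname{cor}(f)^2+4\varepsilon^2\le\mathrm{OPT}+16\varepsilon .$$

Theorem 1 is proved in Appendix A.

## 4. Lower Bounds

### 4.1 Removing the Selector

A *degree-$D$ ensemble* is a real polynomial of degree at most $D$ in the outputs $(h(x))_{h\in\mathcal H}$. Its size and coefficients are unrestricted. Degree one includes single models, weighted averages and additive boosting. Degree $D$ includes sums of depth-$D$ trees whose nodes query models.

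**Theorem 2.** *Fix an even $K\ge2$ and $D\ge1$. There are $\varepsilon_0,c_0>0$ such that, for all sufficiently large $d$ and all $d\le b\le2^{d/2}$, some class $\mathcal H$ satisfying Assumption 1 has the following property. Suppose a protocol outputs a degree-$D$ ensemble $f$ with $\mathcal L(f)\le\mathrm{OPT}+\varepsilon_0$, with probability at least $1/2$, for all client distributions. Then it costs at least*

$$c_0\,b\,d^{K/(K+2)}/\log^2d$$

*bits. This holds even if each client knows its distribution exactly.*

**Remark 2.1.** With six clients, these ensembles need $\tilde\Omega(bd^{3/4})$ bits, while a selector solves the same task with $O(bd^{2/3})$. The theorem does not cover majority votes under classification error.

### 4.2 Removing the Extra Samples

**Theorem 3.** *Let $K=2$, let $d$ be sufficiently large, and let $d\le b\le2^{d/2}$. Some class $\mathcal H$ satisfying Assumption 1 has the following property. Suppose a protocol uses $n\ge b$ samples per client and outputs an arbitrary classifier. Suppose its average error over the clients is at most $10^{-3}$, with probability at least $0.99$, whenever some $h\in\mathcal H$ has zero error. Then it costs $\Omega(b^2d/(n\log^3b))$ bits.*

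**Remark 3.1.** For $T\le d^{2/3}$ and fixed $K,\varepsilon$, Theorem 1 uses $O(b\sqrt T)$ samples and $O(bd/\sqrt T)$ bits, which matches this bound up to logarithms. At the centralized sample size $n=O(b)$, no protocol beats pooling by more than logarithmic factors in the worst case.

Theorems 2 and 3 are proved in Appendix B.

## 5. Conclusion

For finite binary model classes, fixed accuracy and a fixed number of clients, a selector matches centralized accuracy at every client with polynomially less communication than worst-case pooling. With six clients, bounded-degree ensembles cannot achieve the same saving under squared loss. In the worst case the saving requires extra samples. Efficient algorithms and the optimal exponent with unlimited data remain open.

## Appendix A. Proof of the Selector Guarantee

In this appendix, $\lesssim$ hides factors polynomial in $K/\varepsilon$. We analyze the algorithm without its abort rule and then bound the probability of aborting.

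### A.1 Difference

Write $\mathrm J(\mu,\mu')=\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)$.

**Lemma 1.** *The saddle points satisfy $\|a-A\rho\|_\infty\le\xi/6$ and*

$$\frac{\mathrm J(\pi,\pi')}{\beta}+\frac{\mathrm J(\rho,\rho')}{\Lambda}=\langle\pi-\pi',a-a'\rangle=:\gamma . \tag{4}$$

*Proof.* The objective (3) is continuous and strictly concave–convex on a product of simplices, so it has a unique saddle point. The best-response conditions are

$$\pi\propto e^{\beta(a-A\rho)},\qquad \rho\propto e^{\Lambda A^\top\pi}.$$

They give

$$\mathrm J(\pi,\pi')=\beta\langle\pi-\pi',a-a'-A(\rho-\rho')\rangle,\qquad \mathrm J(\rho,\rho')=\Lambda\langle\pi-\pi',A(\rho-\rho')\rangle .$$

These two equations imply (4).

The weights defining $a$ have total mass at most one. Splitting the unused mass equally between $(x_0,1)$ and $(x_0,-1)$, for any $x_0$, shows that $a=A\rho_0$ for a distribution $\rho_0$. If $F$ denotes the objective, then $F(\delta_g,\rho)\le F(\pi,\rho_0)$ for every test $g$. Hence

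$$(a-A\rho)(g)\le\ln|\mathcal G|/\beta+\ln|\mathcal Z|/\Lambda=\xi/6 .$$

Applying this also to $-g$ finishes the proof. ∎

### A.2 Training Objective

Let $\gamma_t$ be the value of (4) at step $t$. Let $\Delta_t=\Delta_{cc'}(u)$ be the imbalance of the direction chosen at that step.

**Lemma 2.** *We have $\sum_t\mathbb E\gamma_t\le\sqrt{8BR}$. Except with probability $1/400$, the output selector satisfies $|\Delta_{cc'}(g)|\le\xi$ for all pairs and all its tests.*

*Proof.* The cross-entropy $\Phi=\sum_c\hat P_c(-\ln s_c)$ is nonnegative and starts at most at $2K\ln(2K)$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, one update changes it by at most

$$-\eta\Delta_t+2\eta^2=-\Delta_t^2/8+(4\eta-\Delta_t)^2/8 .$$

The rounding gives $|4\eta-\Delta_t|\le1/R$. Therefore every execution satisfies

$$\sum_t\Delta_t^2\le B. \tag{5}$$

Given the past and the pair, a model step has probability at least $1/2$, and in that step $\Delta_t$ has mean $\gamma_t/2$. Thus $\sum_t\mathbb E\gamma_t^2\le8B$. Cauchy–Schwarz gives the first claim.

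In a search step, Hoeffding's inequality shows that all the sender's sample averages are within $\xi/12$ of $A\rho$, with probability at least $3/4$. By the Fact and Lemma 1, $\|\tilde a-a\|_\infty\le\xi/4$ with probability at least $1/2$. The selected test is then within $\xi/2$ of the maximum imbalance for that pair.

Consequently, if some imbalance exceeds $\xi$ at the start of a step, then $\Delta_t\ge\xi/2$ with probability at least $1/(8K^2T)$. By (5), the expected number of steps starting with such an imbalance is at most $32K^2TB/\xi^2\le R/400$. ∎

We have $R\lesssim T$, $\Lambda\lesssim d$, and $q,\beta,\ln|\mathcal G|\lesssim b$. The announcements and the final upload cost $\lesssim bT$. By (4), the searches have expected cost

$$O\Big(\frac1T\sum_t(q\Lambda\,\mathbb E\gamma_t+1)\Big)\lesssim bd/\sqrt T .$$

For a sufficiently large $Q$, Markov's inequality bounds the abort probability by $1/400$.

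### A.3 From Balance to Prediction

**Lemma 3.** *If all imbalances are at most $\xi$ in absolute value, then for every $h\in\pm\mathcal H$ some $\psi\in\operatorname{conv}\Psi$ satisfies $\|\hat P(\psi\circ s)-\hat P(h)\|_\infty\le\varepsilon/2$.*

*Proof.* Let $\hat P_+=\sum_c\hat P_c$, which has mass at most $2K$. Summing (1) over $c'$ gives

$$|\hat P_c(g)-\hat P_+(s_cg)|\le2K\xi\qquad(g\in\mathcal G).$$

Fix $\|\lambda\|_1\le1$, and choose a grid point $\lambda'$ with $\|\lambda-\lambda'\|_\infty\le\xi$. Put $z=\langle\lambda,s\rangle$ and $g=\psi_{\lambda'}\circ s$. Whenever $|z|\ge2\xi$, we have $g=\operatorname{sign}z$. Hence $zg\ge|z|-4\xi$ everywhere, and

$$\langle\lambda,\hat P(h)\rangle\le\hat P_+(|z|)+2K\xi\le\hat P_+(zg)+10K\xi\le\langle\lambda,\hat P(g)\rangle+12K\xi .$$

By $\ell_1$–$\ell_\infty$ duality, $\hat P(h)$ is within $12K\xi\le\varepsilon/2$ of the convex hull of the vectors $\hat P(\psi\circ s)$. ∎

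### A.4 Generalization

The *record* consists of the pairs, step types, announced tests, rounded numbers and output step. It determines the selector. It omits the messages used to transmit synthetic points.

Fix a group $c$ with sample $S_c$. Define a reference process for the record that never reads $S_c$:

- When group $c$ should sample a test in a model step, use its partner's distribution.
- Draw all search results and rounded numbers uniformly.
- Generate all other entries as in the algorithm.

By the chain rule, (4) and Lemma 2, the expected relative entropy of the true record from the reference record is at most

$$I=\beta\sum_t\mathbb E\gamma_t+\frac RT\ln|\mathcal G|+2R\ln(2R+1)\lesssim b\sqrt T .$$

The last step uses $T\le d\le b$.

Let $Z_c=\max_{g\in\mathcal G}|\hat P_c(g)-P_c(g)|$ for the output selector, and let $n_c=|S_c|$. Under the reference process, $S_c$ is independent of the record. Each deviation is then sub-Gaussian with variance proxy $1/n_c$, so $\mathbb E e^{n_cZ_c^2/4}\le\sqrt2\,|\mathcal G|$. The Donsker–Varadhan inequality gives, for the true process,

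$$\mathbb EZ_c^2\le4\big(I+\ln(2|\mathcal G|)\big)/n_c .$$

For sufficiently large $Q$, all $Z_c$ are at most $\varepsilon/4$, except with probability $1/400$. Lemmas 2 and 3 now give (i).

Each $\psi\in\Psi$ is $(1/\xi)$-Lipschitz in $\ell_1$. By Hoeffding's inequality, the final upload estimates all $\hat P_c(\psi\circ s)$ within $2\xi$, except with probability $1/400$. Taking convex combinations gives (ii). The four failure probabilities sum to $0.01$. ∎

## Appendix B. Proof of the Lower Bounds

### B.1 Transcript Distances

Fix all coins of a protocol of cost $C$. Its transcript $\tau$ takes at most $2^C$ values. The inputs producing a given transcript form a product set across clients.

Our inputs consist of *columns*, each giving one symbol to every client. Apart from some fixed columns, there are $N_0$ columns determined by independent *states* $\omega_j\sim\mu$. A *view* is a function $v$ of a state.

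Choose one of these $N_0$ positions $j$ uniformly and overwrite its column by $z$. Let $\Pi_v[z]$ be the law of

$$\big(j,\ (v(\omega_i))_{i\ne j},\ \tau\big).$$

Define $\mathsf h_v(z,z')=\|\sqrt{\Pi_v[z]}-\sqrt{\Pi_v[z']}\|_2$. This distance bounds total variation from above. Its square is at most relative entropy, and it cannot increase when the view is coarsened. A state used as an argument stands for its column.

**Lemma 4.** *For every view $v$, there are numbers $\eta_v(\omega)\ge0$ with $\mathbb E_\mu\eta_v^2\le C/N_0$ such that*

$$v(\omega)=v(\omega')\ \Longrightarrow\ \mathsf h_v(\omega,\omega')\le\eta_v(\omega)+\eta_v(\omega').$$

*Proof.* Let $\eta_v(\omega)^2$ be the relative entropy from $\Pi_v[\omega]$ to its $\mu$-average over states with the same view. Given all views $V$, the states are independent. Thus

$$N_0\,\mathbb E_\mu\eta_v^2=\sum_jI(\omega_j;\tau\mid V)\le H(\tau)\le C .$$

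The triangle inequality finishes the proof. ∎

Suppose the clients form two camps whose inputs are independent given the views. Write a column as $(\alpha,\beta)$, according to the camps. The conditional probability of $\tau$ then factors as $G(\alpha)G'(\beta)$. Both factors also depend on $j$, the views and $\tau$.

**Lemma 5.** *In this situation,*

$$\mathsf h_v((\alpha,\beta),(\alpha',\beta'))=\mathsf h_v((\alpha',\beta),(\alpha,\beta')),$$

$$\mathsf h_v((\alpha,\beta),(\alpha',\beta))\le\sqrt2\,\mathsf h_v((\alpha,\beta),(\alpha',\beta')).$$

*Proof.* Use $\|\sqrt p-\sqrt{p'}\|_2^2=2-2\sum\sqrt{pp'}$. The identity follows directly from the factorization. The bound $G'(\beta)+G'(\beta')\ge2\sqrt{G'(\beta)G'(\beta')}$ gives

$$\mathsf h_v^2((\alpha,\beta),(\alpha',\beta))+\mathsf h_v^2((\alpha,\beta'),(\alpha',\beta'))\le2\,\mathsf h_v^2((\alpha,\beta),(\alpha',\beta')).\qquad∎$$

The next lemma transfers a camp's insensitivity from one context to another with only a constant loss.

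**Lemma 6.** *Suppose also that $G$ depends on $v$ only through a coarser view $v'$. Put*

$$e=\mathsf h_v((\alpha,\beta),(\alpha',\beta)),\qquad \delta=\mathsf h_{v'}((\alpha,\beta),(\alpha,\beta')).$$

*Then $\mathsf h_v((\alpha,\beta'),(\alpha',\beta'))\le\sqrt2\,(e+\delta)$.*

*Proof.* Let $p=\Pi_{v'}[(\alpha,\beta)]$ and $p'=\Pi_{v'}[(\alpha,\beta')]$. The ratio $r=\sqrt{G(\alpha')/G(\alpha)}$ is defined almost surely under both laws. The factorization gives

$$\mathbb E_p(1-r)=e^2/2,\qquad \mathbb E_p(1-r)^2\le e^2.$$

Set $\chi=1-\min(r,2)$, so that $|\chi|\le1$. Since $(r-2)_+\le(r-1)^2/4$, we have $\mathbb E_p\chi\le e^2$ and $\mathbb E_p\chi^2\le e^2$. Moreover,

$$\mathbb E_{p'}\chi-\mathbb E_p\chi=\sum\chi(\sqrt{p'}-\sqrt p)^2+2\sum\chi\sqrt p\,(\sqrt{p'}-\sqrt p)\le\delta^2+2e\delta .$$

The desired squared distance is $2\mathbb E_{p'}(1-r)\le2\mathbb E_{p'}\chi\le2(e+\delta)^2$. ∎

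**Planting.** Both hard instances have columns indexed by $[p]\times[N]$, divided into $p$ blocks. Draw all states, choose $J\in[N]^p$ uniformly, and overwrite each column $(i,J_i)$ by a fixed *spike* column. We apply the preceding lemmas conditionally on $J$, with $N_0=p(N-1)$.

**Lemma 7.** *Suppose that, for every $J$, the total variation between $\Pi_v[\omega]$ and $\Pi_v[\mathrm{spike}]$ has $\mu$-average at most $\theta$. Choose $(i,j)$ uniformly subject to $j\ne J_i$. Then swapping $J_i$ and $j$ in the tuple $(J,i,j,\text{all views},\tau)$ changes its law by at most $2\theta$ in total variation.*

*Proof.* Overwriting $(i,j)$ by another spike changes the law by at most $\theta$. The resulting law is invariant under the swap. ∎

### B.2 A Multiscale Instance

We now prove Theorem 2. Set

$$L=K/2,\quad \nu=\lceil3\log_2d\rceil,\quad N=2^\nu,\quad p=\lfloor b/\nu\rfloor,\quad t=\lfloor d/(62\nu)\rfloor,$$

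$$m=\lfloor t^{1/(2L+2)}\rfloor,\qquad \sigma_\ell=m^{\ell-L},\qquad \mu_\ell=t/(N\sigma_\ell^2).$$

Name the clients $A_1,\dots,A_L,B_1,\dots,B_L$. A column gives each client a digit in $\{0,\dots,m\}$. Let $[r,r']_\ell$ give $r$ to $A_\ell$, $r'$ to $B_\ell$, and zero to everyone else.

For each level $\ell\in[L]$, include the following states.

- The *anchor* has column $[m,m]_\ell$ and probability $\mu_\ell$.
- For each $0\le r<m$, an *$A$-switch* has two states. Its off state has column $[r,r]_\ell$. Its on state has column $[r+1,r]_\ell$, except that $A_{\ell-1}$ also receives digit $m$ when $\ell>1$.
- The *$B$-switches* are defined symmetrically.

Each of the $4m$ switch states has probability $\mu_\ell/(4m)$. Distinct states may have the same column. All remaining probability goes to a zero state with the zero column. The other states have total probability at most $2Lt^2/N=o(1)$. The spike is $[m,0]_L$.

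**Lemma 8.** *The hypothesis of Lemma 7 holds, for a suitable view, with*

$$\theta=2Lt^2/N+10\cdot4^L m\sqrt{C/(pt)}.$$

*Proof.* Let $v_\ell$ reveal a state completely, except for the on/off bit of switches at levels at most $\ell$. Put

$$e_\ell=\mathsf h_{v_\ell}([0,0]_\ell,[m,m]_\ell),\qquad e_0=0,\qquad \kappa=C/N_0 .$$

Given $v_\ell$, the inputs of $\mathcal A_\ell=\{A_1,\dots,A_\ell\}$ are independent of all other inputs. The same holds for $\{B_1,\dots,B_\ell\}$. The remaining clients' inputs are fixed.

Define a coarser view $v^A_\ell$. On $A$-switches of level at most $\ell$, it equals $v_\ell$. On any other state, it reveals only the digits of $\mathcal A_\ell$. This view determines the conditional input law of $\mathcal A_\ell$, and hence its transcript factor.

Let $1\le\ell<L$, and let $\omega_r$ be the on state of the $r$th $A$-switch at level $\ell+1$. It has the same $v^A_\ell$-view as the level-$\ell$ anchor $\omega_*$. By Lemma 5, erasing the digit of $A_\ell$ from the anchor moves the transcript law by at most $\sqrt2e_\ell$ in $\mathsf h_{v_\ell}$. Lemmas 6 and 4 transfer this to $\omega_r$:

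$$\mathsf h_{v_\ell}(\omega_r,[r+1,r]_{\ell+1})\le2e_\ell+\sqrt2\big(\eta_{v^A_\ell}(\omega_*)+\eta_{v^A_\ell}(\omega_r)\big). \tag{6}$$

The bound remains valid for the coarser view $v_{\ell+1}$, and it has a symmetric version for $B$. At level one there is no digit to erase.

Under $v_{\ell+1}$, Lemma 4 compares the two states of each level-$(\ell+1)$ switch. Lemma 5 and the triangle inequality give

$$e_{\ell+1}\le\sum_{r=0}^{m-1}\Big(\mathsf h_{v_{\ell+1}}([r+1,r],[r,r])+\mathsf h_{v_{\ell+1}}([r,r],[r,r+1])\Big),$$

where all columns are at level $\ell+1$.

Put $\delta=\sqrt{\kappa/\mu_{\ell+1}}$. Lemma 4 and Cauchy–Schwarz give three bounds:

- The values $\eta_{v_{\ell+1}}$ of the $4m$ switch states sum to at most $4m\delta$.
- $\sum_r\eta_{v^A_\ell}(\omega_r)\le2m\delta$.
- $\eta_{v^A_\ell}(\omega_*)\le\delta$, because $\mu_\ell\ge\mu_{\ell+1}$.

Using (6) for both sides, we obtain $e_{\ell+1}\le4me_\ell+13m\delta$. Since $\sigma_{\ell+1}=m\sigma_\ell$, it follows that

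$$\frac{e_{\ell+1}}{\sigma_{\ell+1}}\le4\frac{e_\ell}{\sigma_\ell}+13m\sqrt{\frac{2C}{pt}} .$$

Therefore $e_L\le7\cdot4^Lm\sqrt{C/(pt)}$. By Lemma 5, the spike is within $\sqrt2e_L$ of the zero column under $v_L$. Adding the probability of a nonzero state proves the claim. ∎

Give digit $r$ the real value $(-1)^{L-\ell}r\sigma_{\ell-1}$ at client $A_\ell$, and the opposite value at $B_\ell$. Client $k$ now holds a vector $z_{k,i}\in[-1,1]^N$ for each block $i$.

The values in a column sum to zero, except at spikes and level-one on states. Hence

$$\sum_kz_{k,i}=\mathbf e_{J_i}+\zeta_i . \tag{7}$$

Given $J$, the entries of the $\zeta_i$ are independent, centered, and bounded by $\sigma_0$ in absolute value.

Apart from the spike, a level-$\ell$ client has a nonzero entry with probability at most $3\mu_\ell$. Its entries have magnitude at most $\sigma_\ell$. Their squared norm therefore has mean and variance at most $3t$.

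Call a block *good* if $\|z_{k,i}\|_2^2\le6t+1$ for all $k$. By Chebyshev's inequality, a block is bad with probability at most $K/(3t)$.

### B.3 From Vectors to Data

An input is a pair $(i,\bar x)$. Here $i\in[p]$, and $\bar x$ is a polynomial of degree less than $31t$ over the field with $N$ elements, which we identify with $[N]$. This pair fits in $d$ bits.

Let $\phi_j(\bar x)\in\{\pm1\}$ encode the first bit of $\bar x(j)$. For uniform $\bar x$, these signs are uniform and $31t$-wise independent. Take

$$\mathcal H=\{h_J:J\in[N]^p\},\qquad h_J(i,\bar x)=\phi_{J_i}(\bar x).$$

This class has at most $2^b$ members. Assume $d$ is large enough that $t\ge D$.

**Lemma 9.** *There is $W$, depending only on $D$, with the following property. Every $z\in[-1,1]^N$ with $\|z\|_2^2\le6t+1$ admits a distribution of $(\bar x,y)$ such that, for $|S|\le D$,*

$$\mathbb E\Big[y\prod_{j\in S}\phi_j\Big]=\begin{cases}z_j/W,&S=\{j\},\\0,&|S|\ne1.\end{cases}$$

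*Proof.* Start with singleton sets of coordinates. Merge two sets whenever $z$ has squared norm at most one on their union. At the end, at most one set has squared norm at most $1/2$, so there are at most $12t+3$ sets.

For each set $U$, choose a vector $w_U$ supported on $U$ with $2w_U/(1+\|w_U\|^2)=z_U$. This is possible because $\|z_U\|\le1$. Define

$$F(\phi)=\prod_U\frac{(1+\langle w_U,\phi\rangle)^2}{1+\|w_U\|^2}.$$

On the full Boolean cube, $F$ is nonnegative, has mean one, and has degree-one Fourier coefficients $z$.

For $\lambda\in[0,1]$, let $F_\lambda$ multiply each degree-$e$ Fourier coefficient by $\lambda^e$. This averages $F$ over random bit flips, so $F_\lambda\ge0$. We have $\deg F+D\le24t+6+D\le31t$. Therefore $F_\lambda(\phi(\bar x))$ is a probability density relative to uniform $\bar x$, with the same moments up to degree $D$ as on the full cube.

Solve the Vandermonde system

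$$\sum_{r=0}^D\alpha_r(r/D)^e=\mathbf 1(e=1),\qquad 0\le e\le D,$$

and put $W=\sum_r|\alpha_r|$. Draw $r$ with probability $|\alpha_r|/W$, set $y=\operatorname{sign}\alpha_r$, and draw $\bar x$ from $F_{r/D}$. This distribution has the stated moments. ∎

*Proof of Theorem 2.* Client $k$ draws $i$ uniformly. With probability $1/2$, it draws $(\bar x,y)$ uniformly. Otherwise it applies Lemma 9 to $z_{k,i}$, using the uniform distribution if that vector is too long. This distribution depends only on the client's own digits.

Put $a_0=1/(2WK)$. If at least $90\%$ of the blocks are good, then $\operatorname{cor}(h_J)\ge0.9a_0$. Thus $\mathrm{OPT}\le1-0.8a_0^2$ with probability $1-o(1)$. Set $\varepsilon_0=0.4a_0^2$.

On block $i$, the output $f$ is a multilinear polynomial of degree at most $D$ in $\phi$. Let $w_i$ be its vector of degree-one coefficients, and let $\hat w_i$ be the corresponding unit vector, or zero if $w_i=0$. The uniform half of the data gives $\mathbb E[f^2\mid i]\ge\|w_i\|^2/2$. On a good block, (7) yields

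$$1-\mathbb E[(y-f)^2\mid i]\le2a_0\langle w_i,\mathbf e_{J_i}+\zeta_i\rangle-\tfrac12\|w_i\|^2\le4a_0^2\big(\hat w_{i,J_i}^2+\langle\hat w_i,\zeta_i\rangle^2\big).$$

On a bad block, the left side is at most one.

The vectors $\hat w_i$ are determined by the transcript. Lemmas 7 and 8 therefore give

$$\frac1p\sum_i\mathbb E\hat w_{i,J_i}^2\le\frac1{N-1}+2\theta .$$

For any fixed unit vectors, sub-Gaussianity and independence give

$$\mathbb E\exp\Big(\sum_i\langle\hat w_i,\zeta_i\rangle^2/(4\sigma_0^2)\Big)\le2^{p/2}.$$

Bounding the maximum over the at most $2^C$ transcripts by a log-sum-exp shows that

$$\frac1p\sum_i\mathbb E\langle\hat w_i,\zeta_i\rangle^2\le4\sigma_0^2(1+C/p).$$

Combining these bounds,

$$\mathbb E(1-\mathcal L(f))_+\le4a_0^2\Big(20\cdot4^Lm\sqrt{\frac C{pt}}+\frac{4C}{p\,m^{2L}}\Big)+o(1).$$

Both $t/m^2$ and $m^{2L}$ are at least $4^{-L}t^{L/(L+1)}$. If $C\le c\,p\,t^{L/(L+1)}$ for a sufficiently small $c=c(K)$, the right side is at most $0.04a_0^2$ for large $d$. By Markov's inequality, $1-\mathcal L(f)\ge0.4a_0^2$ then has probability at most $0.1$.

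This holds for every choice of the coins, so the protocol succeeds with probability at most $0.1+o(1)$. Finally, $p\,t^{L/(L+1)}=\Omega(bd^{K/(K+2)}/\log^2d)$. ∎

### B.4 Proof of Theorem 3

**The instance.** Let $N=\lfloor d/2\rfloor$ and $p=\lfloor b/\lceil\log_2N\rceil\rfloor$. Inputs are $(i,\bar x)\in[p]\times\{\pm1\}^N$, and the models are $h_J(i,\bar x)=\bar x_{J_i}$. Set

$$\bar n=\lceil6n/p+\log_2(200p)\rceil,\qquad M=\lceil5\sqrt{\bar n}\,\rceil .$$

For every $(i,j)$, independently draw a uniform level $\ell\in\{0,\dots,M\}$ and put $\vartheta_{ij}=\sin^2(\pi\ell/(2M))$.

The first client has label $+1$ and the second has label $-1$. Each draws $i$ uniformly and sets $\bar x_{J_i}$ equal to its label. Every other coordinate independently equals $+1$ with probability $\vartheta_{ij}$. Thus $h_J$ has zero error.

Give each client a table of $\bar n$ independent examples per block. The protocol's samples can be simulated by drawing block indices with public coins and reading unused rows. By a Chernoff bound, some table runs out with probability at most $0.01$, in which case we abort.

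A column consists of the $2\bar n$ signs at position $(i,j)$. Its state consists of its level and these signs. Let $v$ reveal the level. Given these views, the two clients' inputs are independent. The spike gives all $+1$ to the first client and all $-1$ to the second.

**Hiding the spike.** The column distributions at adjacent levels have Hellinger affinity $\cos^{2\bar n}(\pi/(2M))$. Their total variation is therefore at most $\sqrt{2\bar n}\,\pi/(2M)\le1/2$.

Let $\iota_\ell=\mathbb E[\eta_v^2\mid\ell]$. Averaging over the overlap of levels $\ell$ and $\ell+1$ gives a column $z_\ell$ in both supports with

$$\eta_v(\ell,z_\ell)+\eta_v(\ell+1,z_\ell)\le2\sqrt{\iota_\ell+\iota_{\ell+1}}.$$

By Lemma 4 and Cauchy–Schwarz, these quantities sum to at most $4M\sqrt{C/N_0}$.

The columns $z_0,\dots,z_{M-1}$ form a chain from the all-minus column to the all-plus column, with consecutive members sharing a level. Every state can be joined to this chain through its own level. Lemmas 4 and 5 therefore give

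$$\mathbb E_\mu\,\mathsf h_v(\omega,\mathrm{spike})\le\big(1+4(1+\sqrt2)M\big)\sqrt{C/N_0}\le11M\sqrt{C/N_0}=:\theta .$$

**Learning locates the spike.** Let $E_{ij}$ be the event that the output has error at most $0.1$ on the version of block $i$ whose spike is at $j$. Correctness and Markov's inequality give $\Pr(E_{iJ_i})\ge0.97$ for uniform $i$. By Lemma 7, $\Pr(E_{ij})\ge0.97-2\theta$ for uniform $j\ne J_i$.

With probability at least $1/4$, we have $\vartheta_{iJ_i}\ge1/2\ge\vartheta_{ij}$. In that case, the positive distribution with spike $J_i$ and the negative distribution with spike $j$ overlap in mass at least $1/2$. Any classifier's errors on these two distributions sum to at least $1/2$. If both events held, this sum would be at most $0.4$.

It follows that $0.94-2\theta\le3/4$, so $\theta\ge0.09$. Hence

$$C=\Omega(pN/\bar n)=\Omega\big(b^2d/(n\log^3b)\big).\qquad∎$$
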